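# The Exact Rank Limit for Unique Decomposition of Real Arrays with Two Long Dimensions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A necessary condition of Liu and Sidiropoulos shows that a uniquely decomposable $I\times J\times K$ array has rank at most $IJ$. This paper finds the best possible replacement for that bound over the reals, when $I\ge3$ is fixed, $J$ is sufficiently large, and $K$ is unrestricted. The largest rank equals the largest dimension of a space of $I\times J$ matrices with finitely many rank-one directions. It is $(I-1)J$ minus a periodic function of $J$, which is given in closed form for $I\le9$. It equals $(I-1)J$ exactly when the Hurwitz–Radon number of $J$ is at least $I$. The characterization extends to arrays of any order with two long dimensions. For a family of extremal three-way arrays, the Fisher information is singular, and the optimal local mean squared error is of order $\sigma$, where $\sigma^2$ is the noise variance.**

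***Index Terms*—Cramér–Rao bound, Hurwitz–Radon matrices, nonsingular bilinear maps, PARAFAC, uniqueness.**

## I. Introduction

A matrix of rank two or more has infinitely many minimal decompositions into rank-one terms. A three-way array may have only one, even when its rank $F$ exceeds each of its dimensions [10]. How large can $F$ be?

Along with their Cramér–Rao bounds (CRBs), Liu and Sidiropoulos [11] gave simple necessary conditions for uniqueness. Their Corollary 1 requires $F\le r_{\mathbf A}r_{\mathbf B}$, where $r_{\mathbf A}$ and $r_{\mathbf B}$ are the ranks of any two factor matrices. Stronger conditions on the factors were found by Jiang and Sidiropoulos [8] and by Domanov and De Lathauwer [5]. These conditions do not say which ranks actually occur.

For generic factors, the question is well understood. If $I,J\ge3$ and $K\ge F$, uniqueness holds up to $F=(I-1)(J-1)$ [3], [6], [14]. Comparing unknowns with equations at $K=F$ gives

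$$F\le (I-1)(J-1)+1. \tag{1}$$

Over the complex numbers, (1) is necessary for every choice of factors. Over the reals, dimension arguments rule out only generic uniqueness [2], [12]. Two works on the real case are closest to this one. Angelini, Bocci, and Chiantini [2] found open sets of arrays that have finitely many complex decompositions, exactly one of which is real. Sumi, Miyazaki, and Sakata [15] showed that, for array sizes beyond (1), nonsingular bilinear maps determine the typical real ranks. Neither work determines the largest rank compatible with uniqueness.

The first contribution of this paper is an exact characterization of that rank when two dimensions are long. The second is its evaluation, which is complete for three-way arrays with $3\le I\le 9$ and large $J$. The upper bounds rest on theorems of Hopf [7] and Adams [1]. The main work is the construction of arrays that attain them.

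Section II sets up the model. Section III states the results, and Section IV illustrates them. Section V proves the upper bounds, Section VI treats estimation in noise, and Section VII concludes. The constructions are in the Appendices.

The following notation is used. All quantities are real unless stated otherwise.

| Symbol | Meaning |
|---|---|
| $\otimes$ | Kronecker product |
| $\operatorname{adj}\mathbf M$ | Adjugate of $\mathbf M$ |
| $\mathbf e_i$ | $i$th coordinate vector |
| $a\#b$ | Least $c$ admitting a bilinear map $\mathbb R^a\times\mathbb R^b\to\mathbb R^c$ that is *nonsingular*, i.e., nonzero whenever both arguments are nonzero |
| $s(a)$ | $2^\varphi$, where $\varphi$ counts the integers $0<j<a$ with $j\equiv0,1,2,4\pmod 8$ |

Thus $s(2),\dots,s(9)=2,4,4,8,8,8,8,16$. The Hurwitz–Radon number of $J$ is at least $a$ exactly when $s(a)$ divides $J$.

## II. Multidimensional Low-Rank Modeling

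Consider arrays of size $I_1\times\cdots\times I_{N-2}\times J\times K$, with $N\ge3$ and all $I_i\ge2$. Put

$$I=\prod_i I_i,\qquad d=\sum_i(I_i-1),\qquad T=s(\max_i I_i).$$

We assume throughout that $d\ge2$. For $N=3$, this means $I\ge3$. Let $k=k(J)$ be the least nonnegative integer such that $T$ divides $J+k$.

Let $\mathcal S\subset\mathbb R^I$ be the set of nonzero products $\mathbf x=\mathbf x^{(1)}\otimes\cdots\otimes\mathbf x^{(N-2)}$. Its unit vectors form a compact connected $d$-dimensional manifold $S$. For $N=3$, $S$ is the unit sphere. The model is

$$\underline{\mathbf X}=\sum_{f=1}^F\mathbf a_f\otimes\mathbf b_f\otimes\mathbf c_f,\qquad \mathbf a_f\in\mathcal S, \tag{2}$$

with nonzero $\mathbf b_f\in\mathbb R^J$ and $\mathbf c_f\in\mathbb R^K$. These vectors are the columns of $\mathbf A$, $\mathbf B$, and $\mathbf C$.

### A. Uniqueness

Call (2) *unique* if every real decomposition of $\underline{\mathbf X}$ with at most $F$ terms has the same terms, up to order. Let $U(J)$ be the largest $F$ for which a unique decomposition exists for some $K$.

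*Definition 1:* A *rank-one line* in $\mathbb R^I\otimes\mathbb R^J$ is the span of some $\mathbf a\otimes\mathbf b$ with $\mathbf a\in\mathcal S$ and $\mathbf b\ne\mathbf 0$. A subspace is *thin* if it contains finitely many rank-one lines, possibly none. It is *basic* if, in addition, these lines are independent and span it. Let $D(J)$ be the largest dimension of a thin subspace.

The following criterion is essentially that of [8]; see also [5].

*Lemma 1:* $U(J)$ is the largest dimension of a basic subspace. In particular, $U(J)\le D(J)$.

*Proof:* Let (2) be unique, and put $\mathbf w_f=\mathbf a_f\otimes\mathbf b_f$. The $\mathbf w_f$ are independent, since otherwise a term could be eliminated. If their span contained a further rank-one line, we could exchange it for one of the $\mathbf w_f$ and obtain a different decomposition. So the span is basic.

Conversely, let $\mathbf w_1,\dots,\mathbf w_F$ represent the rank-one lines of a basic subspace $W$, and take $\mathbf C$ to be the identity. In any decomposition with at most $F$ terms, the vectors $\mathbf a_f'\otimes\mathbf b_f'$ must span $W$. They are therefore the $\mathbf w_f$, up to scale and order, and this determines the terms. ■

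### B. Pencils

A *pencil* is a matrix $\mathbf M(\mathbf x)$ of linear forms in $\mathbf x\in\mathbb R^I$. A $c\times J$ pencil is equivalent to the linear map $\mathbb R^I\otimes\mathbb R^J\to\mathbb R^c$ given by $\mathbf x\otimes\mathbf y\mapsto\mathbf M(\mathbf x)\mathbf y$. Write $W(\mathbf M)$ for the kernel of this map. Every subspace of codimension $c$ is such a kernel.

The space $W(\mathbf M)$ is thin exactly when $\mathbf M(\mathbf x)$ is injective at all but finitely many points of $S$ and has a one-dimensional kernel at the exceptions. This forces $c\ge J$. Hence

$$\gamma(J):=(I-1)J-D(J)\ge0 .$$

Two standard pencils will be needed.

1. The Hurwitz–Radon theorem [13] provides square matrices $\boldsymbol\Gamma(\mathbf x)$, linear in $\mathbf x\in\mathbb R^a$, with $\boldsymbol\Gamma(\mathbf x)^{\mathrm T}\boldsymbol\Gamma(\mathbf x)=\|\mathbf x\|^2\mathbf I$, of any size divisible by $s(a)$. Multiplying one such matrix for each $\mathbf x^{(i)}$ gives a pencil that is invertible on $\mathcal S$, of any size divisible by $T$. Taking size $J+k$ and deleting $k$ columns gives a $(J+k)\times J$ pencil whose kernel has no rank-one line.
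2. Regard $\mathbf x^{(1)},\dots,\mathbf x^{(N-2)},\mathbf y$ as coefficient vectors of polynomials, and record the $J+d-1$ nonconstant coefficients of their product. The kernel of this pencil has exactly one rank-one line.

It follows that

$$0\le\gamma(J)\le\mu(J):=\min(k,d-1). \tag{3}$$

## III. Roadmap of Results

A thin subspace need not contain any rank-one line, whereas a basic subspace contains exactly as many as its dimension. The first theorem says that, for large $J$, this requirement costs no dimensions.

*Theorem 1:* Fix $I_1,\dots,I_{N-2}$ with $d\ge2$. For all sufficiently large $J$,

$$U(J)=D(J)=(I-1)J-\gamma(J)\qquad\text{and}\qquad\gamma(J+T)=\gamma(J).$$

The second theorem gives values, with an explicit threshold. Put

$$s=s(I),\qquad n=8s(I-1),\qquad Q=2s(4n-3). \tag{4}$$

Then $T$ divides $Q$, and $Q<64Is^2$.

*Theorem 2:* Let $d\ge 2$ and $J\ge IQ^2$. Then

$$U(J)\ge(I-1)J-\min(k,d-1). \tag{5}$$

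Equality holds in each of the following cases:

- (i) $\min(k,d-1)\le1$;
- (ii) $N=3$ and $k\le I-2$;
- (iii) $N=3$ and $I\le9$.

Moreover, $U(J)=(I-1)J$ if and only if $T$ divides $J$.

Both theorems rest on one construction. Say that a smooth function on $S$ has *sharp zeros at* $\mathbf a_1,\dots,\mathbf a_z$ if it is nonnegative, vanishes exactly at the points $\pm\mathbf a_f$, and has positive definite Hessian there.

*Proposition 1:* Let $z=(I-1)Q$ or $z=(I-1)Q+1$. There are a $Q\times Q$ pencil $\mathbf M$ and points $\mathbf a_1,\dots,\mathbf a_z\in S$ such that:

- (a) $\det\mathbf M$ has sharp zeros at the $\mathbf a_f$, and $\ker\mathbf M(\mathbf a_f)$ is spanned by one vector $\mathbf b_f$;
- (b) the vectors $\mathbf a_f\otimes\mathbf b_f$ span $W(\mathbf M)$, which has dimension $(I-1)Q$;
- (c) any $I$ of the $\mathbf a_f$ are independent.

The first value of $z$ gives a basic subspace. The second gives a subspace with one surplus line, which can be used to supply a missing line in another thin subspace. Appendix A proves the proposition, and Appendix B carries out this transfer.

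## IV. Discussion and Illustration of Results

For three-way arrays with $3\le I\le9$ and $J\ge IQ^2$, Theorem 2 reads

$$U(J)=IJ-\min\left\{s(I)\left\lceil \frac J{s(I)}\right\rceil,\ I+J-2\right\}.$$

Table I shows some of the resulting values. The count (1) corresponds to $\gamma=I-2$.

**Table I.** Values of $\gamma(J)=(I-1)J-U(J)$ for large $J$.

| $J \bmod 8$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $I=3$ | 0 | 1 | 1 | 1 | 0 | 1 | 1 | 1 |
| $I=4$ | 0 | 2 | 2 | 1 | 0 | 2 | 2 | 1 |
| $I=5$ | 0 | 3 | 3 | 3 | 3 | 3 | 2 | 1 |
| $I=8$ | 0 | 6 | 6 | 5 | 4 | 3 | 2 | 1 |

For $2\times\cdots\times2\times J\times K$ arrays with $N\ge4$ and large $J$, case (i) gives $U(J)=(2^{N-2}-1)J-(J\bmod2)$.

*Remark 1:* For $N=3$, the proof of Lemma 1 can be carried out inside the column spaces of $\mathbf A$ and $\mathbf B$. Thus $F\le D(J)$ is necessary with $(I,J)=(r_{\mathbf A},r_{\mathbf B})$. For large $J$, the extremal examples have exactly these ranks, since otherwise $F\le(r_{\mathbf A}-1)r_{\mathbf B}$ would contradict (3). For $r_{\mathbf A}\ge3$ and large $r_{\mathbf B}$, this is therefore the strongest possible version of the test $F\le r_{\mathbf A}r_{\mathbf B}$ of [11].

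*Remark 2:* For $N=3$, any $I\ge3$, and large $J$, Theorem 1 and Lemma 3 below give

$$\max\{(I-1)\#J,\ I\#(J-1)\}\le IJ-U(J)\le\min\{I\#J,\ I+J-2\}.$$

Equality in (5) can fail for larger $I$. Multiplication of quaternion polynomials gives $12\#J\le J+8$ when $4$ divides $J$. For $I=12$ and $J\equiv4\pmod{64}$, we then have $\gamma\le8$ but $\mu=10$.

*Remark 3:* Some assumption on the size of $J$ is needed. For $I=3$ and $J=4$, (3) gives $D=8$. A basic subspace of dimension eight would make $\pm\det\mathbf M$ a nonnegative ternary quartic with exactly eight projective zeros. A nonnegative ternary quartic with finitely many zeros has at most four [4].

## V. Necessary Uniqueness Conditions

*Lemma 2:* If $\gamma(J)=0$, then $T$ divides $J$.

*Proof:* Let $\mathbf M$ be a $J\times J$ pencil with thin kernel. Since $d\ge2$, removing finitely many points leaves $S$ connected. After negating a row if necessary, $\det\mathbf M\ge0$ on $S$. In particular, $J$ is even, so

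$$\mathbf G(\mathbf x)=\mathbf M(\mathbf x)+(\operatorname{adj}\mathbf M(\mathbf x))^{\mathrm T}$$

is a continuous odd function.

At each point of $S$, take a singular value decomposition $\mathbf M=\mathbf U\boldsymbol\Delta\mathbf V^{\mathrm T}$ with $\det\mathbf U\det\mathbf V=1$. Then $\mathbf G=\mathbf U(\boldsymbol\Delta+\operatorname{adj}\boldsymbol\Delta)\mathbf V^{\mathrm T}$. At most one singular value is zero, so $\mathbf G$ is invertible.

Fix all Kronecker factors of $\mathbf x$ except the $i$th. Then $\mathbf G$ trivializes the sum of $J$ copies of the tautological line bundle $\xi$ over $\mathbb{RP}^{I_i-1}$. By [1, Th. 7.4], the class $[\xi]-1$ has order $s(I_i)$ in real $K$-theory. Hence $s(I_i)$ divides $J$ for every $i$. ■

*Lemma 3:* Let $N=3$ and $J\ge2$. Then $J+\gamma(J)$ is at least $(I-1)\#J$ and at least $I\#(J-1)$. If $k\le I-2$ or $I\le9$, then $\gamma(J)=\mu(J)$.

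*Proof:* Take a $c\times J$ pencil with thin kernel and rank-one lines $\mathbf a_f\otimes\mathbf b_f$. Restrict $\mathbf x$ to a hyperplane containing no $\mathbf a_f$, or restrict $\mathbf y$ to a hyperplane containing no $\mathbf b_f$. Either restriction is nonsingular, which proves the first claim.

Now suppose $\gamma<\mu=\min(k,I-2)$. By appending zero rows, we may take $c=J+\mu-1$. Hopf's theorem [7] states that a nonsingular bilinear map $\mathbb R^a\times\mathbb R^b\to\mathbb R^c$ can exist only if $\binom cj$ is even for all $c-b<j<a$. Applied to both restrictions, it shows that $\binom cj$ is even for $\mu\le j\le I-1$.

The residue of $c$ modulo $s$ is $e=s-1-k+\mu$. Since $s\ge I$ is a power of two, Lucas' theorem gives

$$\binom ej\ \text{is even for }\ \mu\le j\le I-1. \tag{6}$$

If $k\le I-2$, then $e=s-1$ and all these coefficients are odd, a contradiction.

Otherwise, $I\le9$, $\mu=I-2$, and $I-2\le e\le s-2$. If $e\le I-1$, then $j=e$ contradicts (6). If $e\ge I$, then $I\in\{5,6,9\}$. In these cases $s/2\in\{I-2,I-1\}$ and $s/2\le e<s$, so $j=s/2$ contradicts (6). ■

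Since $U\le D$, Lemmas 2 and 3 prove all the upper bounds in Theorem 2. What remains of that theorem is (5).

## VI. Estimation Performance

It is pointed out in [11], through the scalar observation $x^2$ plus noise at $x=0$, that uniqueness need not give a finite CRB. For unique three-way decompositions beyond (1), singular Fisher information is unavoidable.

Let $N=3$, and observe the array in i.i.d. Gaussian noise of variance $\sigma^2$. Fix $\theta=(\mathbf A,\mathbf B,\mathbf C)$, with unit columns in $\mathbf A$ and $\mathbf B$. Let $\mathcal K$ be the compact set of similarly normalized $\theta'$ with $\|\mathbf C'\|\le\|\mathbf C\|+1$. All norms are Frobenius norms. Let $\ell(\theta,\theta')$ be the Hausdorff distance, measured in angle, between the two sets of lines $\mathbf a_f\otimes\mathbf b_f$. Define

$$\delta(\theta')=\|\underline{\mathbf X}(\theta')-\underline{\mathbf X}(\theta)\|,\qquad \mathcal R(\sigma)=\inf_{\hat\theta}\ \sup_{\theta'\in\mathcal K,\ \delta(\theta')\le\sigma}E_{\theta'}\,\ell(\hat\theta,\theta')^2 .$$

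The infimum is over all estimators, biased or not.

*Proposition 2:* If $\theta$ is unique and violates (1), then its Fisher information is singular after scale is fixed, and $\mathcal R(\sigma)=\Omega(\sigma)$ as $\sigma\to0$. For the decompositions from Proposition 1 with $F=z=(I-1)Q$ and $\mathbf C=\mathbf I$, least squares over $\mathcal K$ attains risk $O(\sigma)$.

*Proof:* The vectors $\dot{\mathbf a}\otimes\mathbf b_1+\mathbf a_1\otimes\dot{\mathbf b}$ with $\dot{\mathbf a}\perp\mathbf a_1$ and $\dot{\mathbf b}\perp\mathbf b_1$ form a space of dimension $I+J-2>IJ-F$. Some nonzero such vector therefore equals $\sum_f\lambda_f\mathbf a_f\otimes\mathbf b_f$. Replace $\mathbf a_1$, $\mathbf b_1$, and each $\mathbf c_f$ by

$$\mathbf a_1+t\dot{\mathbf a},\qquad \mathbf b_1+t\dot{\mathbf b},\qquad \mathbf c_f-t\lambda_f\mathbf c_1,$$

and renormalize. Then $\delta=O(t^2)$, while $\ell$ is of order $|t|$. This gives a null direction of the Fisher information.

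Choose $t$ to be a small multiple of $\sqrt\sigma$, so that $\delta\le\sigma$. The two data distributions are then within $1/2$ in total variation. The two-point bound [16, Ch. 2] gives $\mathcal R(\sigma)\ge\ell^2/16=\Omega(\sigma)$.

For the upper bound, we show that $\ell(\theta,\theta')^2=O(\delta(\theta'))$ on $\mathcal K$. By uniqueness and compactness, it suffices to consider $\theta'$ near $\theta$. There $\mathbf C'$ has a bounded inverse, so each $\mathbf a'_f\otimes\mathbf b'_f$ is within $O(\delta)$ of $W(\mathbf M)$. Hence $\|\mathbf M(\mathbf a_f')\mathbf b_f'\|=O(\delta)$, and so $\det\mathbf M(\mathbf a_f')=O(\delta)$. Sharpness of the zeros gives $\|\mathbf a_f'-\mathbf a_f\|=O(\sqrt\delta)$. Since $\ker\mathbf M(\mathbf a_f)$ is a line, we also get $\|\mathbf b_f'-\mathbf b_f\|=O(\sqrt\delta)$.

Finally, the least squares estimate satisfies $\delta(\hat\theta)\le\sigma+2\|\text{noise}\|$. The triangle inequality for $\ell$ completes the proof. ■

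## VII. Conclusion

For real arrays with two long dimensions and $d\ge2$, the largest rank of a unique decomposition equals the largest dimension of a thin subspace. For three-way arrays with $3\le I\le9$, this gives a closed formula. The extremal arrays need not be generic, and the size thresholds have not been optimized. The threshold in Theorem 1 is not explicit, and the case of comparable $I$ and $J$ is not settled here.

## Appendix A
## Construction of the Two Building Blocks

We prove Proposition 1 by building one rationally parameterized family of pencils. One member has sharp zeros, and another has enough independent kernel vectors. The first property is open in the family and the second is generic, so some member has both. Step 1 adapts two classical devices: computing polynomials by determinants [17], and nonnegative forms that vanish on a grid (see [4]).

The *jet* of a function at a point of $S$ consists of its value and its differential along $S$, which are $d+1$ numbers. We use the following fact.

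(∗) *Suppose $h$ has sharp zeros at $\mathbf a_1,\dots,\mathbf a_z$. If an even function is sufficiently $C^2$-close to $h$ and has zero jet at points $\mathbf a'_f$ sufficiently close to the $\mathbf a_f$, then it has sharp zeros at the $\mathbf a_f'$.*

Indeed, such a function has positive definite Hessian on a fixed coordinate ball about each $\pm\mathbf a_f$, and it is positive outside these balls.

### Step 1: A space of forms with many prescribed zeros

With $s$ and $n$ as in (4), put

$$L=2n-2,\qquad p=s(L+1),\qquad r=sL+1,\qquad m=p+r-1=Q/2 .$$

Let $\boldsymbol\Gamma$ be an $s\times s$ Hurwitz–Radon pencil on $\mathbb R^I$, and let $\mathbf e$ be the first coordinate vector of $\mathbb R^s$. Polarization gives

$$\langle\boldsymbol\Gamma(\mathbf x)\mathbf e,\boldsymbol\Gamma(\mathbf x')\mathbf e\rangle=\langle\boldsymbol\Gamma(\mathbf x)^{\mathrm T}\mathbf e,\boldsymbol\Gamma(\mathbf x')^{\mathrm T}\mathbf e\rangle=\langle\mathbf x,\mathbf x'\rangle. \tag{7}$$

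Let $x_1,x_2$ be the first two coordinates of $\mathbf x$. Define a $(p-1)\times p$ pencil $\mathbf P$ by the following equations in $\mathbf y_0,\dots,\mathbf y_L\in\mathbb R^s$. The last $s-1$ entries of $\boldsymbol\Gamma(\mathbf x)\mathbf y_0$ vanish, and

$$\boldsymbol\Gamma(\mathbf x)\mathbf y_j=x_1\langle\boldsymbol\Gamma(\mathbf e_1)^{\mathrm T}\mathbf e,\mathbf y_{j-1}\rangle\,\mathbf e,\qquad 1\le j\le L.$$

For unit $\mathbf x$, the solutions form a line, spanned by $\mathbf y_j=x_1^{2j}\boldsymbol\Gamma(\mathbf x)^{\mathrm T}\mathbf e$.

Define an $(r-1)\times r$ pencil $\mathbf R$ by the following equations in $\omega_0\in\mathbb R$ and $\mathbf u_1,\dots,\mathbf u_L\in\mathbb R^s$, where $\omega_j:=\mathbf e^{\mathrm T}\mathbf u_j$ for $j\ge1$:

$$\boldsymbol\Gamma(\mathbf x)\mathbf u_j=x_2\,\omega_{j-1}\boldsymbol\Gamma(\mathbf e_2)\mathbf e,\qquad 1\le j\le L.$$

For unit $\mathbf x$, the solutions again form a line, and $\omega_j=x_2^{2j}\omega_0$.

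Both pencils thus have full row rank at every real $\mathbf x\ne\mathbf 0$. Their kernels are spanned by their vectors of signed maximal minors, which we denote by $\mathbf y(\mathbf x)$ and $\mathbf u(\mathbf x)$. For an $r\times p$ pencil $\mathbf H$, define

$$h_{\mathbf H}(\mathbf x)=\mathbf u(\mathbf x)^{\mathrm T}\mathbf H(\mathbf x)\mathbf y(\mathbf x).$$

These forms have even degree $m$ and make up a linear space $\mathcal H$.

On $S$, the minor vectors equal the explicit solutions times smooth nonvanishing functions. By (7), the entries of $\boldsymbol\Gamma(\mathbf x)^{\mathrm T}\mathbf e$ span all linear forms. So there is a smooth $w>0$ such that $\mathcal H$, restricted to $S$, contains

$$w(\mathbf x)\,q(\mathbf x)\,x_1^{2i}x_2^{2j}$$

for every quadratic form $q$ and all $0\le i,j\le L$.

Call a tuple of $z$ points of $S$ *free* if their jets can be prescribed arbitrarily within $\mathcal H$. We apply the same term to points of $\mathcal S$, after normalization.

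Since $d\ge2$, the pair $(x_1,x_2)$ covers the unit disk as $\mathbf x$ ranges over $S$. For each node $\nu$ of the grid $\{1/(2n),\dots,n/(2n)\}^2$, choose $\mathbf g_\nu\in S$ at which $(x_1^2,x_2^2)=\nu$. Let $\Lambda_\nu$ be the Lagrange polynomials of the grid, of degree $n-1$ in each variable. Then $\mathcal H$ contains all functions

$$w(\mathbf x)\sum_\nu\Lambda_\nu(x_1^2,x_2^2)^2\,q_\nu(\mathbf x) \tag{8}$$

with quadratic forms $q_\nu$.

By (4), $z\le n^2$. Select $z$ nodes and call their points $\mathbf g_1,\dots,\mathbf g_z$. The following properties hold.

- **(P1) The tuple $(\mathbf g_f)$ is free.** Only term $\nu$ of (8) contributes to the jet at $\mathbf g_\nu$, and quadratic forms realize every jet at one point.
- **(P2) Some $h_+\in\mathcal H$ is positive on $S$.** Take all $q_\nu=\|\mathbf x\|^2$, and use $\sum_\nu\Lambda_\nu=1$.
- **(P3) Some $h_0\in\mathcal H$ has sharp zeros at the $\mathbf g_f$.** At the selected nodes, change $q_\nu$ to $\|\mathbf x\|^2-\langle\mathbf x,\mathbf g_\nu\rangle^2$. A zero of (8) must be a zero of some $q_\nu$. At a selected point, every term vanishes, and the corresponding term has positive definite Hessian.

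Let $\Sigma$ be the product of complex projective spaces that complexifies $S/\{\pm1\}$. We now perturb $\mathbf P$ and $\mathbf R$ slightly to obtain one more property.

- **(P4) The common zeros of $\mathcal H$ have codimension at least two in $\Sigma$.**

These common zeros are the points where $\mathbf P$ or $\mathbf R$ loses rank. Rank-deficient $(p-1)\times p$ matrices have codimension two, and evaluation of pencils at any $\mathbf x\ne\mathbf 0$ is onto. The pairs $(\mathbf P,\mathbf x)$ with deficient rank therefore have codimension two, and likewise for $\mathbf R$. Hence (P4) holds for generic pencils.

Full row rank at real points, (P1), and (P2) all survive a small perturbation. By (P1), a small correction of $\mathbf H$ restores the zero jets of $h_0$, so (P3) survives by (∗). Fix such perturbed $\mathbf P$ and $\mathbf R$ from now on.

### Step 2: Determinantal representations

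For $l=1$ or $2$, let $\mathbf H=(\mathbf H_{ij})$ be an $l\times l$ block matrix of $r\times p$ pencils. Put

$$\mathbf M_{\mathbf H}=\begin{bmatrix}\mathbf I_l\otimes\mathbf P&\mathbf 0\\ \mathbf H&\mathbf I_l\otimes\mathbf R^{\mathrm T}\end{bmatrix},\qquad \boldsymbol\Phi=\big[h_{\mathbf H_{ij}}\big]_{i,j=1}^l .$$

The pencil $\mathbf M_{\mathbf H}$ has size $lm\times lm$. At real $\mathbf x\ne\mathbf 0$, the range of $\mathbf R^{\mathrm T}$ is $\mathbf u^\perp$. The kernel of $\mathbf M_{\mathbf H}(\mathbf x)$ therefore consists of the vectors

$$\boldsymbol\kappa(\mathbf x,\boldsymbol\beta)=\begin{bmatrix}\boldsymbol\beta\otimes\mathbf y\\ -\big(\mathbf I_l\otimes(\mathbf R\mathbf R^{\mathrm T})^{-1}\mathbf R\big)\mathbf H(\boldsymbol\beta\otimes\mathbf y)\end{bmatrix}\quad\text{with }\boldsymbol\Phi(\mathbf x)\boldsymbol\beta=\mathbf 0. \tag{9}$$

Moreover,

$$\det\mathbf M_{\mathbf H}=\pm\det\boldsymbol\Phi. \tag{10}$$

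To see this, use orthonormal bases adapted to $\mathbf y$ and $\mathbf u$. The matrix becomes block triangular. Its diagonal blocks are $\boldsymbol\Phi/(\|\mathbf y\|\|\mathbf u\|)$, $l$ copies of $\mathbf P$ restricted to $\mathbf y^\perp$, and $l$ copies of $\mathbf R^{\mathrm T}$ viewed as a map onto $\mathbf u^\perp$. By the Cauchy–Binet formula, the last two maps have determinants $\pm\|\mathbf y\|$ and $\pm\|\mathbf u\|$. The two polynomials in (10) thus have the same square.

### Step 3: Independent kernel vectors at simple zeros

Take $l=1$. We claim that there are a pencil $\mathbf H_1$ and a free tuple $(\mathbf a_f)$ of zeros of $h_{\mathbf H_1}$ with the following property. The first $(I-1)m$ vectors $\mathbf a_f\otimes\boldsymbol\kappa(\mathbf a_f,1)$ are independent, and so are the next $(I-1)m$.

By (P1), some member of $\mathcal H$ vanishes with nonzero differential at every $\mathbf g_f$. We perturb it using Bertini's theorem [9]: on a smooth irreducible complex projective variety, if a linear system has no fixed component and its image has dimension at least two, then its general member is reduced and irreducible. The hypotheses follow from (P4), (P1), and $d\ge2$. We can therefore choose a nearby real $\mathbf H_1$ such that $h_{\mathbf H_1}$ defines a reduced irreducible hypersurface $V\subset\Sigma$.

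By the implicit function theorem, the real zeros of $h_{\mathbf H_1}$ near $\mathbf g_f$ contain a $(d-1)$-dimensional manifold $V_f$. Each $V_f$ is Zariski dense in $V$. Take the $V_f$ close enough to the $\mathbf g_f$ that every selection of one point from each is free.

Write $\mathbf M_1=\mathbf M_{\mathbf H_1}$. Suppose that a row pencil $\boldsymbol\psi$ satisfies $\boldsymbol\psi(\mathbf x)\boldsymbol\kappa(\mathbf x,1)=0$ on some $V_f$. At these points, the columns of $\operatorname{adj}\mathbf M_1$ lie in the one-dimensional kernel of $\mathbf M_1$. So $\boldsymbol\psi\operatorname{adj}\mathbf M_1$ vanishes on $V_f$, and hence on $V$.

The entries of $\boldsymbol\psi\operatorname{adj}\mathbf M_1$ have degree $m$. Dividing them by $\det\mathbf M_1=\pm h_{\mathbf H_1}$ gives regular functions on $\Sigma$, which are constant. Multiplying by $\mathbf M_1$, we obtain $\boldsymbol\psi=\mathbf v^{\mathrm T}\mathbf M_1$ on $\mathcal S$ for a constant vector $\mathbf v$. This holds identically, because $\mathcal S$ spans $\mathbb R^I$.

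Thus, for each $f$, the vectors $\mathbf x\otimes\boldsymbol\kappa(\mathbf x,1)$ with $\mathbf x\in V_f$ have an annihilator of dimension at most $m$. They span at least $(I-1)m$ dimensions. Choosing the $\mathbf a_f\in V_f$ one at a time proves the claim.

### Step 4: Combining independence and positivity

Now take $l=2$, so that $\mathbf M_{\mathbf H}$ is $Q\times Q$. A *configuration* consists of a free tuple $(\mathbf a_f)$ in $\mathcal S$, nonzero vectors $\boldsymbol\alpha_f,\boldsymbol\beta_f\in\mathbb R^2$, and a pencil $\mathbf H$ such that, for every $f$,

$$\boldsymbol\Phi(\mathbf a_f)\boldsymbol\beta_f=\mathbf 0,\qquad \boldsymbol\alpha_f^{\mathrm T}\boldsymbol\Phi(\mathbf a_f)=\mathbf 0,\qquad \boldsymbol\alpha_f^{\mathrm T}\,\mathrm d\boldsymbol\Phi(\mathbf a_f)\,\boldsymbol\beta_f=0. \tag{11}$$

The differential is taken along $\mathcal S$.

*Parameterization.* Equations (11) are linear in $\mathbf H$. In bases adapted to $\boldsymbol\alpha_f$ and $\boldsymbol\beta_f$, they prescribe the jet of one entry of $\boldsymbol\Phi$ and the values of two others. By freeness, their rank is always $z(d+3)$.

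Their coefficient matrix $\mathbf Z$ is polynomial in the $\boldsymbol\alpha_f$, the $\boldsymbol\beta_f$, and the Kronecker factors of the $\mathbf a_f$. Write the characteristic polynomial of $\mathbf Z^{\mathrm T}\mathbf Z$ as $t^j\chi(t)$ with $\chi(0)\ne0$. The exponent $j$ is constant, so the orthogonal projector onto $\ker\mathbf Z$ is the rational function $\chi(\mathbf Z^{\mathrm T}\mathbf Z)/\chi(0)$.

Apply this projector to an arbitrary pencil to obtain $\mathbf H$. Since freeness is a maximal-rank condition, this parameterizes all configurations, rationally and without poles, by a nonempty Zariski-open subset of a real vector space. Consequently, a minor of the matrix with columns

$$\mathbf a_f\otimes\boldsymbol\kappa(\mathbf a_f,\boldsymbol\beta_f),\qquad f=1,\dots,z, \tag{12}$$

that is nonzero for one configuration is nonzero on a dense open set of parameters.

*A configuration of high rank.* Take the points of Step 3 and $\mathbf H=\operatorname{diag}(\mathbf H_1,\mathbf H_1)$. Let $\boldsymbol\beta_f=\mathbf e_1$ for $f\le(I-1)m$ and $\boldsymbol\beta_f=\mathbf e_2$ otherwise. Choose $\boldsymbol\alpha_f\perp\boldsymbol\beta_f$. Then $\boldsymbol\Phi(\mathbf a_f)=\mathbf 0$ and $\boldsymbol\alpha_f^{\mathrm T}\boldsymbol\Phi\boldsymbol\beta_f\equiv0$, so (11) holds.

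The two groups of columns of (12) have disjoint supports. By Step 3, the rank is at least $2(I-1)m=(I-1)Q$. This rank bound therefore holds on a dense open set of parameters. So does (c), because $\mathcal S$ spans $\mathbb R^I$.

*A configuration with sharp zeros.* Take $\mathbf a_f=\mathbf g_f$, $\boldsymbol\alpha_f=\boldsymbol\beta_f=\mathbf e_1$, and $\boldsymbol\Phi=\operatorname{diag}(h_0,h_+)$. Then (11) holds, and $\det\boldsymbol\Phi=h_0h_+$ has sharp zeros at the $\mathbf g_f$.

In every nearby configuration, $\boldsymbol\Phi(\mathbf a_f)$ is singular and nonzero, so it has rank one. Its adjugate is a multiple of $\boldsymbol\beta_f\boldsymbol\alpha_f^{\mathrm T}$. By (11),

$$\mathrm d(\det\boldsymbol\Phi)=\operatorname{tr}(\operatorname{adj}\boldsymbol\Phi\;\mathrm d\boldsymbol\Phi)=0\quad\text{at }\mathbf a_f.$$

By (∗), $\det\boldsymbol\Phi$ has sharp zeros at the normalized $\mathbf a_f$.

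Choose such a nearby configuration in the dense open set found above. Let $\mathbf M=\mathbf M_{\mathbf H}$, negating a row if necessary. Then (c) holds, and (9) and (10) give (a). Since $\mathbf M(\mathbf x)$ is invertible somewhere, $\dim W(\mathbf M)=(I-1)Q$. The columns of (12) lie in this space and have at least that rank, which gives (b). ■

## Appendix B
## From Thin Subspaces to Unique Decompositions

An *extension* of a thin subspace $W'\subset\mathbb R^I\otimes\mathbb R^{J}$ will mean a thin subspace of $\mathbb R^I\otimes\mathbb R^{J+Q}$ of dimension $\dim W'+(I-1)Q$.

*Lemma 4:* If the rank-one lines of a thin subspace $W'$ are dependent, then some extension has equally many rank-one lines, with a span of larger dimension.

*Proof:* Write $W'=W(\mathbf M')$, with lines $\mathbf a_f\otimes\mathbf b_f$. Let $\mathbf G$ be a $Q\times Q$ pencil that is invertible on $\mathcal S$. For any $Q\times J$ pencil $\mathbf E$, the kernel of

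$$\begin{bmatrix}\mathbf M'&\mathbf 0\\ \mathbf E&\mathbf G\end{bmatrix}$$

is an extension. Its rank-one lines are spanned by the lifts

$$\mathbf a_f\otimes\big(\mathbf b_f,\,-\mathbf G(\mathbf a_f)^{-1}\mathbf E(\mathbf a_f)\mathbf b_f\big).$$

Every linear relation among the lifts is a relation among the original vectors. It suffices to destroy one relation.

Choose a minimal dependent set, numbered and scaled so that $\sum_{f\le j}\mathbf a_f\otimes\mathbf b_f=\mathbf 0$. Up to scale, this is its only relation. We can therefore choose $\mathbf E$ to take the values $\mathbf v,-\mathbf v,\mathbf 0,\dots,\mathbf 0$ on these vectors, with $\mathbf v\neq\mathbf 0$. The second block of the sum of their lifts is

$$\mathbf a_2\otimes\mathbf G(\mathbf a_2)^{-1}\mathbf v-\mathbf a_1\otimes\mathbf G(\mathbf a_1)^{-1}\mathbf v.$$

This is nonzero, because thinness prevents $\mathbf a_1$ and $\mathbf a_2$ from being proportional. ■

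If the rank-one lines of a thin subspace are independent, define its *deficit* to be its dimension minus the number of these lines. Deficit zero means that the subspace is basic.

*Lemma 5:* Let $W'$ be thin, with independent rank-one lines and deficit $e$. Then some extension has independent rank-one lines and deficit $\max(e-1,0)$.

*Proof:* Take the block of Proposition 1, with $z=(I-1)Q+1$ if $e>0$ and $z=(I-1)Q$ if $e=0$. Apply a generic invertible linear map to each Kronecker factor of the $\mathbf a_f$. We may then assume that $W'$ contains no nonzero vector of the form $\mathbf a_f\otimes\mathbf y'$.

If $e=0$, put $\mathbf b_f'=\mathbf 0\in\mathbb R^J$. If $e>0$, the block has exactly one relation $\sum_f\lambda_f\mathbf a_f\otimes\mathbf b_f=\mathbf 0$, up to scale. The $\mathbf a_f$ with $\lambda_f\ne0$ are dependent, so by (c) they span $\mathbb R^I$. Pick $\mathbf w\in W'$ outside the span of its rank-one lines, and choose $\mathbf b_f'\in\mathbb R^J$ such that

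$$\sum_f\lambda_f\,\mathbf a_f\otimes\mathbf b_f'=\mathbf w.$$

In either case, embed $W'$ by appending zeros, and put

$$\mathbf v_f=\mathbf a_f\otimes(\mathbf b_f',\mathbf b_f),\qquad W=W'+\operatorname{span}\{\mathbf v_f\}.$$

Projection onto $\mathbb R^I\otimes\mathbb R^Q$ maps $W$ onto the block space, with kernel $W'$. Hence $\dim W=\dim W'+(I-1)Q$.

Let $\mathbf x\otimes(\mathbf y',\mathbf y)$ be a rank-one vector in $W$. If $\mathbf y=\mathbf 0$, it lies in $W'$. Otherwise, its projection is a rank-one vector of the block, so after scaling $\mathbf x=\mathbf a_f$ and $\mathbf y=\mathbf b_f$. Subtracting $\mathbf v_f$ gives $\mathbf a_f\otimes(\mathbf y'-\mathbf b_f')\in W'$, which forces $\mathbf y'=\mathbf b_f'$.

The rank-one lines of $W$ are therefore those of $W'$ together with the $z$ lines of the $\mathbf v_f$. When $e=0$, the projection shows that they are independent. When $e>0$, it shows that a relation among them would put $\mathbf w$ in the span of the old lines, which was excluded. Counting the lines gives the stated deficit. ■

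*Proof of Theorem 1:* Taking the direct sum of a pencil with a $T\times T$ pencil invertible on $\mathcal S$ preserves thinness. Hence $\gamma(J+T)\le\gamma(J)$. Since $\gamma$ is a nonnegative integer, it is eventually constant on each residue class modulo $T$.

In each residue class modulo $Q$, choose $J_0$ in this stable range, and take a thin subspace of dimension $D(J_0)$. Apply Lemma 4 until the rank-one lines are independent, and then apply Lemma 5 repeatedly. For every sufficiently large $t$, this produces a basic subspace at $J=J_0+tQ$, of dimension

$$D(J_0)+t(I-1)Q=(I-1)J-\gamma(J_0)=D(J).$$

There are finitely many residue classes, so Lemma 1 completes the proof. ■

*Proof of Theorem 2:* By Section V, only (5) remains. Write $J=J_0+tQ$ with $1\le J_0\le Q$. Then $\mu(J_0)=\mu(J)$ and $t\ge(I-1)Q$.

The two pencils of Section II-B provide a subspace of dimension $(I-1)J_0-\mu(J_0)$ with at most one rank-one line. Its deficit is at most $(I-1)Q$. After $t$ applications of Lemma 5, we obtain a basic subspace of dimension $(I-1)J-\mu(J)$. Lemma 1 gives (5). ■

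## References

[1] J. F. Adams, "Vector fields on spheres," *Ann. of Math.*, vol. 75, pp. 603–632, 1962.

[2] E. Angelini, C. Bocci, and L. Chiantini, "Real identifiability vs. complex identifiability," *Linear Multilinear Algebra*, vol. 66, 2018; arXiv:1608.07197.

[3] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," *SIAM J. Matrix Anal. Appl.*, vol. 33, pp. 1018–1037, 2012.

[4] M. D. Choi, T. Y. Lam, and B. Reznick, "Real zeros of positive semidefinite forms. I," *Math. Z.*, vol. 171, pp. 1–26, 1980.

[5] I. Domanov and L. De Lathauwer, "On the uniqueness of the canonical polyadic decomposition of third-order tensors," Parts I and II, *SIAM J. Matrix Anal. Appl.*, vol. 34, pp. 855–903, 2013.

[6] I. Domanov and L. De Lathauwer, "Generic uniqueness conditions for the canonical polyadic decomposition and INDSCAL," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015; arXiv:1405.6238.

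[7] H. Hopf, "Ein topologischer Beitrag zur reellen Algebra," *Comment. Math. Helv.*, vol. 13, pp. 219–239, 1940/41.

[8] T. Jiang and N. D. Sidiropoulos, "Kruskal's permutation lemma and the identification of CANDECOMP/PARAFAC and bilinear models with constant modulus constraints," *IEEE Trans. Signal Processing*, vol. 52, pp. 2625–2636, 2004.

[9] J.-P. Jouanolou, *Théorèmes de Bertini et Applications*. Boston, MA: Birkhäuser, 1983.

[10] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, pp. 95–138, 1977.

[11] X. Liu and N. D. Sidiropoulos, "Cramér–Rao lower bounds for low-rank decomposition of multidimensional arrays," *IEEE Trans. Signal Processing*, vol. 49, pp. 2074–2086, 2001.

[12] Y. Qi, P. Comon, and L.-H. Lim, "Semialgebraic geometry of nonnegative tensor rank," *SIAM J. Matrix Anal. Appl.*, vol. 37, 2016; arXiv:1601.05351.

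[13] D. B. Shapiro, *Compositions of Quadratic Forms*. Berlin, Germany: de Gruyter, 2000.

[14] V. Strassen, "Rank and optimal computation of generic tensors," *Linear Algebra Appl.*, vol. 52/53, pp. 645–685, 1983.

[15] T. Sumi, M. Miyazaki, and T. Sakata, "Typical ranks for 3-tensors, nonsingular bilinear maps and determinantal ideals," *J. Algebra*, vol. 471, 2017; arXiv:1512.08452.

[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[17] L. G. Valiant, "Completeness classes in algebra," in *Proc. 11th ACM Symp. Theory Comput.*, 1979, pp. 249–261.
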